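# The effective dimension of a quantum model can be pinned down at nearly the cost of a rough estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Shot noise inflates the effective dimension, the log-determinant by which the capacity of quantum models is commonly compared. Sulimov and Lehmann recently concluded that it can be bracketed from data but that fixing its value is impractical. We determine its shot cost. If the gradients from two independent halves of the shots are multiplied and the result is not symmetrised, its determinant is exactly unbiased. We bound the relative variance of this determinant independently of the dimension and of the noise distribution, which gives a finite-sample confidence interval. For $p$ parameters, a comparable number of samples, resolution $k$ and Fisher trace $T$, the log-determinant is obtained to within $\varepsilon\le1$ from $O(kp^3/(T\varepsilon^2))$ shots. At constant tolerance this saves a factor of order $p$ over the standard and clipped split-shot estimates. No black-box strategy does better, whatever angles it visits and however it adapts or measures. Relaxing the tolerance from $1$ to $p^{0.99}$ saves at most logarithmic factors.

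## Introduction

The effective dimension [2] summarises how many directions of parameter space a model responds to. On a quantum computer it must be computed from noisy gradients. Sulimov and Lehmann [1] showed that this noise can reverse a comparison between a quantum model and classical networks. Their split-shot estimate is unbiased for the Fisher matrix but not for the effective dimension. On their 96-parameter hardware run the data bracketed the value only between 30 and 90, and narrowing the bracket to $\pm0.5$ would have taken about $1.3\times10^5$ times the shots. They left open both a finite-sample guarantee and a lower bound over all circuit designs. Behind both lies the question of how many shots the capacity itself requires.

This paper answers that question. The estimates in use first approximate the eigenvalues and then add up a function of them, so $p$ small biases accumulate. That can be avoided, because a determinant is affine in each row of a matrix. We show that the unbiased estimate built on this fact has bounded relative variance as soon as the noise is below the resolution of the measure (Theorem 1). Its cost is optimal up to a constant among all strategies (Theorem 2). With polylogarithmically fewer shots, no strategy can tell apart certain models whose log-determinants differ by $p^{0.99}$ (Theorem 3). Below that budget, the unreliability observed in [1] is therefore shared, in the worst case, by every estimator. Box 1 collects the terms.

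> **Box 1. Terms.**
>
> *Execution.* One run of the circuit on one input at one setting of the angles, also called a shot.
>
> *Tolerance.* The allowed additive error $\varepsilon$ in $L=d\log k$, where $d$ is the effective dimension. The error in $d$ is then $\varepsilon/\log k$.
>
> *Cross matrix.* The average over samples of one half's gradient times the transpose of the other half's. Its symmetric part is the split-shot estimate of [1].
>
> *Noise level.* The size $\tau$ of the squared gradient noise relative to the smallest eigenvalue that the effective dimension resolves.

Three lines of earlier work are close.

The first concerns determinants. It is known that expectation commutes with the determinant for suitable random matrices and their independent products [3], and second moments of characteristic polynomials have been computed from the orthogonality of minors [4]. Keeping noise asymmetric also removes the bias of a few outlying eigenvalues [5–7]. We use these ideas. The new part of Theorem 1 is a variance bound for signals of any rank and norm, with unknown noise that may be correlated within a sample.

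The second estimates spectral sums by deconvolution or from moments [8–11]. Closest is the work of Thépaut and Verzelen [10] on Schatten norms and effective ranks, whose lower bounds concern one fixed noisy observation of every entry.

The third proves lower bounds for sketches. Yang [12] showed that the nuclear norm needs nearly quadratically many linear measurements when they are chosen in advance. Like [10, 12], we hide a spectral difference behind matching moments, and hiding a sign in a long cycle is familiar from streaming bounds [13]. Theorem 3 must also handle measurement directions chosen from all earlier outcomes.

In practice the change is small. An experimenter keeps the two halves of the shots, as [1] recommends, and omits the symmetrisation and the clipping of eigenvalues.

## Results

### Can the bias be removed from the determinant itself?

A model has $p$ angles, each entering one Pauli rotation, and $B$ inputs with labels $y_i\in[-1,1]$. Its output $f_i(\theta)$ is the mean of a readout with outcomes in $[-1,1]$. At the point of interest, which we call $\theta=0$, put
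$$
g_i=2(f_i-y_i)\nabla f_i,\qquad F=\frac1B\sum_i g_ig_i^{\mathsf T},\qquad
L=\log\det\Big(I+\frac{kp\,F}{\operatorname{tr}F}\Big),\qquad d=\frac{L}{\log k}.
$$
This is the local effective dimension used in [1]. We assume $k\ge3$.

Let $\hat g_i^{(1)},\hat g_i^{(2)}$ be unbiased estimates of $g_i$, independent across halves and samples. The cross matrix and the *determinant estimate* are
$$
\hat A=\frac1B\sum_i\hat g_i^{(1)}\hat g_i^{(2)\mathsf T},\qquad
\hat L=\log\det\Big(I+\frac{kp\,\hat A}{\operatorname{tr}\hat A}\Big). \tag{1}
$$
A non-positive trace or determinant counts as a failure in the bounds below.

**Theorem 1 (an unbiased determinant with dimension-free variance).** Let $X,Y$ be random real $B\times p$ matrices whose $2B$ rows are independent. Suppose that $\mathbb EX=\mathbb EY=G$ and that every row has covariance at most $\sigma^2I$. Then
$$
\mathbb E\det(I+X^{\mathsf T}Y)=\det(I+G^{\mathsf T}G).
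$$
If $\tau=\sigma^2\sqrt{Bp}<1$, and $s_j$ are the singular values of $G$, then
$$
\mathbb E\left[\frac{\det(I+X^{\mathsf T}Y)}{\det(I+G^{\mathsf T}G)}\right]^2\le\frac1{(1-\tau)(1+\tau-2b)},\qquad
b=\sigma^2\sum_j\frac{s_j^2}{(1+s_j^2)^2}\le\frac\tau4. \tag{2}
$$

The bound is sharp in two senses. At $G=0$, with covariances $\sigma^2I$, the second moment tends to $1/(1-\tau^2)$ as $B,p\to\infty$, and it diverges for $\tau\ge1$. For small $\tau$ the bound on the relative variance is $2b+O(\tau^2)$ in every dimension, and $2b$ is the Cramér–Rao bound for the log-determinant under Gaussian noise.

Only two moments of the noise enter. The theorem thus covers derivatives read from shared circuits. It also covers the log-loss, because the waiting time for an outcome of probability $q$ is an unbiased estimate of $1/q$.

### How many shots does a confidence interval need?

**Corollary (a finite-sample interval).** Let $B\ge p$, and let every half-gradient have covariance at most $\nu I$. Suppose that
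$$
\tau=\frac{kp\,\nu}{\operatorname{tr}F}\sqrt{\frac pB}\le\frac14 .
$$
Then for $0<\varepsilon\le p/20$,
$$
\Pr\big(|\hat L-L|>\varepsilon\big)\le\tau\left[\frac1{(1-e^{-3\varepsilon/4})^2}+\frac{55}{k\varepsilon^2}\right]. \tag{3}
$$

No noise model is needed for $\nu$. In each half, run each of the $2p$ circuits shifted by $\pm\pi/2$ for $S$ shots and the unshifted circuit for $pS$ shots. We call this the *basic design*. It uses $6BpS$ executions, and bounded outcomes alone give $\nu=12/S$ (Methods). The only other input is a lower bound on $\operatorname{tr}F$, which an independent pilot supplies through Eq. (7).

For scale, take the run of [1] with $p=96$, $B=128$ and $k\approx173$. Its gradient noise had trace $0.13\operatorname{tr}F$ at 256 shots per circuit. If that noise is isotropic, equal across samples and inversely proportional to the shots, the run's 4,096 shots give $\tau\approx2.4$, outside the range of the theorem. Equation (3) gives $d\pm0.5$ with 95% confidence at $\tau=0.035$. That is about 70 times the run's shots, against $1.3\times10^5$ times for the bracket. Uneven noise multiplies the 70 by the ratio of the largest noise eigenvalue to the mean one.

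**Proposition (the symmetric estimates lose a factor $p$).** Let $p\le B\le2p$ and $0<T\le1$. There is a model with $\operatorname{tr}F=T$ for which the following holds in the basic design with any $S\ge kp/T$. With probability tending to one as $p\to\infty$, the standard estimate $B^{-1}\sum_i\hat g_i\hat g_i^{\mathsf T}$ overstates $L$ by at least $c\,kp^2/(ST)$. So does the split-shot estimate with its negative eigenvalues set to zero.

On this model their error is at least of order $p\tau$, while that of Eq. (1) is at most of order $\sqrt\tau$.

### Can any other experiment do better?

A *strategy* knows $p,B,k,T$ and the labels, and treats the circuit as a black box. In each execution it chooses an input and any $\theta\in\mathbb R^p$, and it receives the readout qubits. It may store them, measure them jointly, and base each choice on everything seen so far. Let $N^\star(\varepsilon)$ be the fewest executions with which some strategy returns $L\pm\varepsilon$, with probability at least $0.9$, on every model with $\operatorname{tr}F\ge T$.

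**Theorem 2 (the cost of a precise value).** There are absolute constants $c,C,p_0>0$ such that, for $p\ge p_0$, $p\le B\le2p$, $0<T\le1$ and $0<\varepsilon\le1$,
$$
c\,\frac{kp^3}{T\varepsilon^2}\le N^\star(\varepsilon)\le C\,\frac{kp^3}{T\varepsilon^2}. \tag{4}
$$
The determinant estimate with the basic design attains the upper bound.

The efficiency theorem of [1] concerns the Fisher matrix, the shift circuits and a limit of many shots at fixed size. Equation (4) concerns the capacity, covers every choice of angles, and is uniform in $p$, $k$, $T$ and $\varepsilon$.

### Is a rough value cheaper?

A comparison of two models seldom needs $L$ to within one. If the $1/\varepsilon^2$ law continued, a tolerance of $p^{0.99}$ would cost little more than $kp/T$ executions. The law stops at $\varepsilon\approx1$.

**Theorem 3 (the cost of a rough value).** For each $\alpha\in(0,1)$ there are $c_\alpha,p_\alpha>0$ such that, for $p\ge p_\alpha$, $p\le B\le2p$, $0<T\le1$ and $1\le\varepsilon\le p^{1-\alpha}$,
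$$
\frac{c_\alpha}{\log^6(kp/T)}\,\frac{kp^3}{T}\le N^\star(\varepsilon)\le C\,\frac{kp^3}{T}. \tag{5}
$$

The proof arranges groups of samples and parameters in a ring of length about $\log p$. Flipping the sign of one link changes $L$ by a nearly linear amount, yet the sign shows only in correlations that go all the way round. We prove that, below the budget, each step round the ring damps those correlations strongly, even after adaptive sampling. The argument relies on each execution concerning a single input.

## Discussion

When there are about as many samples as parameters, Theorems 2 and 3 give the shot cost of the effective dimension at every tolerance up to $p^{1-\alpha}$. One non-adaptive design and one $p\times p$ determinant are optimal throughout, up to a constant for precise values and up to logarithms for rough ones. A capacity report can therefore state $\tau$ and the interval of Eq. (3).

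Several limits remain. The lower bounds are worst-case statements about black-box circuits, so known structure may reduce the cost. They do not cover coherent access to the circuit or inputs in superposition. We do not determine the logarithmic factor in Eq. (5), the cost at tolerances proportional to $p$, or the optimal cost for $B\gg p$. The upper bound assumes independent shots without drift, and on hardware it concerns the device's Fisher matrix. We ran no experiments, and the factor 70 is arithmetic on published figures under the stated assumptions.

## Methods

### Notation and standard tools

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The constants $c,C$ are absolute and may change between lines. Symbols introduced in a proof are local to it. We use five standard facts.

**(T1) Nets and norms [14].** The unit sphere of $\mathbb R^j$ has a $\frac12$-net of at most $5^j$ points and a $\frac14$-net of at most $9^j$ points. We have $\|M\|\le2\max|M^{\mathsf T}y|$ over a $\frac12$-net, and $\|M\|\le2\max y^{\mathsf T}My'$ over two $\frac14$-nets. An $n\times n'$ matrix with independent centred entries of bounded sub-Gaussian norm has norm at most $C(\sqrt n+\sqrt{n'}+r)$, except with probability $2e^{-r^2}$. For standard Gaussian entries the bound is $\sqrt n+\sqrt{n'}+r$, except with probability $e^{-r^2/2}$.

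**(T2) Low-rank changes.** Let $\psi$ be monotone with values in $[0,1]$. By interlacing, a change of rank $r$ moves the sum of $\psi$ over the singular values by at most $r$. The same holds for the eigenvalues of a symmetric matrix. If the matrix depends on independent variables, the $j$th affecting it by rank at most $r_j$, the Efron–Stein inequality bounds the variance of the sum by $\sum_jr_j^2$.

**(T3) Matrix martingales [15, Theorem 2.3].** Let $A_t$ be predictable symmetric $j\times j$ matrices, and let $\xi_t$ be standard normal given the past. Then
$$
\Pr\Big(\Big\|\sum\xi_tA_t\Big\|\ge r,\ \Big\|\sum A_t^2\Big\|\le V\Big)\le2j\,e^{-r^2/(2V)}.
$$

**(T4) Log-concave measures [16, 17].** Let $\pi\propto e^{-\Phi}$, where $\Phi$ is smooth and even, has bounded derivatives of each order at least two, and satisfies $\nabla^2\Phi\succeq I/2$. Then $\mathbb E_\pi e^{\langle y,v\rangle}\le e^{|y|^2}$. For smooth $\varphi_1,\varphi_2$ whose derivatives grow polynomially, the Helffer–Sjöstrand formula reads
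$$
\operatorname{Cov}_\pi(\varphi_1,\varphi_2)=\big\langle\nabla\varphi_1,(\mathcal L+\nabla^2\Phi)^{-1}\nabla\varphi_2\big\rangle_{L^2(\pi)}.
$$
Here $\mathcal L=-\Delta+\nabla\Phi\cdot\nabla$ acts on each coordinate, and $(\mathcal L+I)^{-1}$ is a Markov kernel that preserves $\pi$.

**(T5) Two-constants theorem [18].** There is an absolute $\vartheta\in(0,1)$ such that every $\phi$ analytic on $|z|\le\frac34$ and bounded there by 1 satisfies
$$
\max_{|z|=1/8}|\phi|\le\Big(\max_{[1/4,1/2]}|\phi|\Big)^{\vartheta}.
$$

### Proof of Theorem 1

The Corollary needs a complex scale. For $\operatorname{Re}z>0$ put
$$
D(z)=\det(I+zX^{\mathsf T}Y),\qquad D_0(z)=\det(I+zG^{\mathsf T}G).
$$

**Mean, and reduction to Gaussian noise.** Let $\psi(X)$ be the vector of all $B\times B$ minors of $[\,I_B\ \ X\,]$. By the Cauchy–Binet formula,
$$
D(z)=\det(I_B+zXY^{\mathsf T})=\psi(zX)^{\mathsf T}\psi(Y).
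$$
Since $\psi$ is affine in each row and the rows are independent, $\mathbb ED(z)=D_0(z)$. Also
$$
\mathbb E|D(z)|^2=\operatorname{tr}(R_XR_Y),\qquad R_X=\mathbb E\,\psi(zX)\psi(zX)^*,\qquad R_Y=\mathbb E\,\psi(Y)\psi(Y)^{\mathsf T}.
$$
Fix all rows but one, $x$, so that $\psi=a+Ax$. The covariance of $x$ enters $\mathbb E\psi\psi^*$ only through $A\operatorname{Cov}(x)A^*$. Replacing the rows one at a time by Gaussian rows with the same means and covariance $\sigma^2I$ therefore increases $R_X$ and $R_Y$ in the semidefinite order. Both are positive semidefinite, so the trace of their product increases too. We may thus take the noise to be isotropic Gaussian and, by rotation invariance, $G$ to be diagonal.

**Expansion in minors.** With $w^2=z$,
$$
D(z)=\det\begin{pmatrix}I_B&wX\\-wY^{\mathsf T}&I_p\end{pmatrix}.
$$
Write this matrix as its mean plus a noise matrix $E$, and let $R$ be the inverse of the mean. Then
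$$
D/D_0=\det(I+RE)=\sum_{|U|=|V|}\det R_{V,U}\,\det E_{U,V}.
$$
Distinct minors of $E$ share no monomial, so they are orthogonal in $L^2$. Suppose $U$ contains $a$ sample indices and $a'$ parameter indices. Then $\det E_{U,V}$ vanishes unless $V$ contains $a'$ sample indices and $a$ parameter indices. In that case its second moment is $a!\,a'!\,(|z|\sigma^2)^{a+a'}$.

The matrix $R$ is block diagonal. It has $|B-p|$ scalar blocks equal to 1, and for each singular value the block
$$
\frac1{1+zs_j^2}\begin{pmatrix}1&-ws_j\\ws_j&1\end{pmatrix}.
$$
Mark the sample and parameter indices of $U$ by $x_1,x_2$, and those of $V$ by $y_1,y_2$. The generating function of $|\det R_{V,U}|^2$ factorises over the blocks. With $q_j=|1+zs_j^2|^{-1}\le1$ and $\beta_j=|z|s_j^2q_j^2$, block $j$ contributes
$$
1+q_j^2(x_1y_1+x_2y_2)+\beta_j(x_1y_2+x_2y_1)+q_j^2x_1x_2y_1y_2 .
$$
Coefficient by coefficient this is at most $\exp[q_j(x_1y_1+x_2y_2)+\beta_j(x_1y_2+x_2y_1)]$. A scalar block contributes at most $e^{x_1y_1}$ or $e^{x_2y_2}$.

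**Summation.** Put
$$
\varsigma=\frac{\sigma^2|z|^2}{\operatorname{Re}z},\qquad r_j=s_j^2\operatorname{Re}z,\qquad b_z=\varsigma\sum_j\frac{r_j}{(1+r_j)^2}.
$$
Since $q_j\le(1+r_j)^{-1}$,
$$
|z|\sigma^2\beta_j\le\frac{\varsigma r_j}{(1+r_j)^2},\qquad
|z|\sigma^2q_j\le\frac{\varsigma}{1+r_j}\le\varsigma-\frac{\varsigma r_j}{(1+r_j)^2}.
$$
After absorbing the factors $|z|\sigma^2$, the generating function is dominated by
$$
\exp\big[A_1x_1y_1+A_2x_2y_2+b_z(x_1y_2+x_2y_1)\big],\qquad A_1=\varsigma B-b_z,\quad A_2=\varsigma p-b_z .
$$
In the monomial $x_1^ax_2^{a'}y_1^{a'}y_2^a$, the first two terms must be used equally often. Hence
$$
\mathbb E|D/D_0|^2\le\sum_{l,e,e'\ge0}(l+e)!\,(l+e')!\,\frac{(A_1A_2)^l}{l!^2}\,\frac{b_z^{e+e'}}{e!\,e'!}
=\sum_{l\ge0}\frac{(A_1A_2)^l}{(1-b_z)^{2l+2}} .
$$
Let $\tau_z=\varsigma\sqrt{Bp}=\tau/\operatorname{Re}(1/z)$, and suppose $\tau_z<1$. Then $b_z\le\tau_z/4$, and $B+p\ge2\sqrt{Bp}$ gives
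$$
(1-b_z)^2-A_1A_2=1-2b_z-\tau_z^2+b_z\varsigma(B+p)\ge(1-\tau_z)(1+\tau_z-2b_z)>0 .
$$
The series therefore converges to the reciprocal of the left side. At $z=1$ this is Eq. (2), and in general
$$
\mathbb E\,|D(z)/D_0(z)-1|^2\le\Psi(\tau_z),\qquad\Psi(x)=\frac1{(1-x)(1+x/2)}-1 . \tag{6}
$$
At $G=0$ and $z=1$ the expansion gives exactly $\sum_l\binom Bl\binom pl\,l!^2\sigma^{4l}$, which has the limits stated after the theorem. ∎

### Proof of the Corollary

Let $X,Y$ have the half-gradients as rows, multiplied by $(kp/(B\operatorname{tr}F))^{1/2}$. The two definitions of $\tau$ then agree. With $\hat t=\operatorname{tr}\hat A/\operatorname{tr}F$ we have $L=\log D_0(1)$ and $\hat L=\log D(1/\hat t)$.

Independence gives $\mathbb E\hat t=1$ and
$$
\operatorname{Var}(\operatorname{tr}\hat A)\le(2\nu\operatorname{tr}F+p\nu^2)/B. \tag{7}
$$
As $B\ge p$, it follows that $p^2\operatorname{Var}\hat t\le2\tau/k+\tau^2/k^2$. So $|\hat t-1|\le\varepsilon/(5p)\le0.01$, except with probability $55\tau/(k\varepsilon^2)$. On that event
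$$
|\log D_0(1/\hat t)-L|\le p\,|\log\hat t|\le\varepsilon/4 .
$$

The function $h(t)=D(1/t)/D_0(1/t)-1$ is analytic for $\operatorname{Re}t>0$. By the Cauchy–Schwarz inequality for its Taylor series at 1, $\sup_{|t-1|\le0.01}|h|^2$ is at most $1/0.99$ times the mean of $|h|^2$ on the circle $|t-1|=0.1$. By Eq. (6) the expectation of this supremum is at most $\Psi(\tau/0.9)/0.99$. This is at most $\tau$ for $\tau\le1/4$, by convexity and a check at the endpoint.

Markov's inequality bounds the supremum by $(1-e^{-3\varepsilon/4})^2$, except with the probability given by the first term of Eq. (3). On both events $|\log(1+h(\hat t))|\le3\varepsilon/4$, so $|\hat L-L|\le\varepsilon$. ∎

**The basic design.** Here $\hat g=2\hat r\hat a$, with independent estimates $\hat r$ of the residual and $\hat a$ of $\nabla f$. We have $|\hat r|\le2$, $\operatorname{Cov}\hat a\preceq I/(2S)$, $\operatorname{Var}\hat r\le1/(pS)$ and $|\nabla f|^2\le p$. Therefore
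$$
\operatorname{Cov}\hat g=4\,\mathbb E[\hat r^2]\operatorname{Cov}\hat a+4\operatorname{Var}(\hat r)\,\nabla f\,\nabla f^{\mathsf T}\preceq(12/S)\,I .
$$

### Proof of the Proposition

Take $f_i=\frac12\sqrt T\sin\theta_p$ with a $\pm1$ readout and labels 1, so that $L=\log(1+kp)$. With probability $1-o(1)$ all estimated residuals lie in $[-\frac32,-\frac12]$. Condition on them. Each estimated gradient matrix is then a mean supported on column $p$ plus independent centred entries, with variance and squared sub-Gaussian norm of order $1/S$.

Let $M$ be either symmetric estimate before clipping, and let $M'$ be its block on the first $p-1$ coordinates. By (T1) and $S\ge kp/T$, with high probability $\lambda_1(M)$ is of order $T$ and $\|SM'\|\le C$. Moreover $\mathbb E\operatorname{tr}M'\ge0$, and the off-diagonal entries give $\mathbb E\operatorname{tr}(SM')^2\ge cp$.

Now $2\lambda_+\ge\lambda+\lambda^2/C$ on $[-C,C]$, and the norm has exponentially small tails. So the sum of $\min(\lambda_+,C)$ over the eigenvalues of $SM'$ has mean at least $cp$. Its variance is $O(p)$ by (T2). With probability $1-o(1)$, at least $cp$ eigenvalues of $M'$ thus exceed $c/S$.

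By interlacing the same is true of $M$, and $\lambda_2(M)\le C/S$. The trace after clipping is therefore $\lambda_1(M)(1+O(p/(ST)))$. The top eigenvalue contributes at least $L-Cp/(ST)$ to the log-determinant, and the others contribute at least $cp\cdot kp/(ST)$. ∎

### Circuits for the lower bounds

Every hard model has labels 1, $f_i(0)=0$, and one readout qubit in a diagonal state. An execution therefore returns a classical sign with mean $f_i(\theta)$, and quantum memory is of no use.

At most $p/2$ inputs are *quiet*. Their gradients lie in the first $p/2$ coordinates and satisfy
$$
\sum_{i\text{ quiet}}\nabla f_i\nabla f_i^{\mathsf T}=\frac{BT}{4kp}\,uQ
$$
for a scale $u>0$ and a matrix $Q$. The other inputs have $f_i=\ell\sin\theta_p$, with $\ell\le1$ chosen so that they contribute $Te_pe_p^{\mathsf T}$ to $F$. Then $\operatorname{tr}F\ge T$ and
$$
L=\log\det(I+zQ)+\log(1+kp-z\operatorname{tr}Q),\qquad\frac1z=\frac1u+\frac{\operatorname{tr}Q}{kp}. \tag{8}
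$$

We use two kinds of quiet output.

The first is $a\sin(\sum_jH_{ij}\theta_j)$ with signs $H_{ij}$. It comes from successive $R_Y(\theta_j)$ gates on one qubit, conjugated by the Pauli operator $\mathsf Z$ where $H_{ij}=-1$, followed by an attenuated $\mathsf X$ measurement.

For the second, apply $R_Y(\theta_j)$ to qubit $j$ of $|0\rangle^{\otimes p}$. The operators $\mathsf Z_1\cdots\mathsf Z_{j-1}\mathsf X_j$ anticommute, so their combination $O$ with coefficient vector $a$ has norm $|a|$. For $|a|\le1$ the measurement $(I\pm O)/2$ gives
$$
f(\theta)=\langle a,x(\theta)\rangle,\qquad x_j(\theta)=\sin\theta_j\prod_{l<j}\cos\theta_l . \tag{9}
$$
Here $|x(\theta)|\le1$ for every $\theta$, and $\nabla f(0)=a$.

### Proof of Theorem 2

For the upper bound, apply the Corollary to the basic design with $S=\lceil Ckp/(T\varepsilon^2)\rceil$.

For the lower bound, let $n\in(p/4,p/2]$ be a power of two and $H$ an $n\times n$ Hadamard matrix. Use $n$ quiet inputs of the first kind, so that $Q=I_n$ and $a^2=uBT/(4kpn)$. For $u\in[1,2]$, Eq. (8) gives
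$$
\frac{dz}{du}\ge\frac9{16},\qquad\frac{dL}{dz}=\frac n{1+z}-\frac n{1+kp-nz}\ge\frac n4,
$$
so $dL/du\ge p/32$. The models with $u=1$ and $u=1+100\varepsilon/p$ have values of $L$ more than $2\varepsilon$ apart.

Their outputs lie in $[-\frac12,\frac12]$. At every input and every $\theta$, the squared difference of the outputs is at most $CT\varepsilon^2/(kp^3)$. The Kullback–Leibler divergence of one execution has the same order. By the chain rule and Pinsker's inequality, telling the two models apart takes at least $c\,kp^3/(T\varepsilon^2)$ executions. ∎

### Proof of Theorem 3

The upper bound is Theorem 2 at $\varepsilon=1$. In the lower bound, $p$ is large in terms of $\alpha$.

**The ring.** For a constant $\beta=\beta(\alpha)\le1/4$, let $m=2\lfloor\beta\log p\rfloor$ and $n=\lfloor p/(2m)\rfloor$. Then $\beta\log n\le m\le\log n$. Split $mn$ rows and $mn$ columns into groups $\mathcal I_a$ and $\mathcal J_a$ of size $n$, indexed by $a\in\mathbb Z_m$. Let $W$ have independent standard Gaussian entries in the blocks $\mathcal I_a\times(\mathcal J_a\cup\mathcal J_{a+1})$ and zeros elsewhere.

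Given numbers $t_a\in[-1,1]$, let $P_a$ be the diagonal matrix equal to 1 on $\mathcal J_a$, to $t_a$ on $\mathcal J_{a+1}$ and to 0 elsewhere. A *spike* is the random matrix with rows
$$
\sqrt\eta\,\omega_iP_av\quad(i\in\mathcal I_a),\qquad\eta=\frac1{1000\,n},
$$
where the $\omega_i$ are independent fair signs and $v\sim N(0,I_{mn})$. A spike *of sign* $\pm$ has $t_0=\pm1$ and all other $t_a=1$.

Let $Z_\pm$ be $W$ plus $n$ independent spikes of sign $\pm$. We couple the two so that $Z_-$ is $Z_+$ with its block $\mathcal I_0\times\mathcal J_1$ negated. Put $Q_\pm=Z_\pm^{\mathsf T}Z_\pm/(C_0n)$.

Each block of $Z_+$ is a Gaussian matrix plus $\sqrt\eta$ times the product of an $n\times n$ sign matrix and an $n\times n$ Gaussian matrix. By (T1), for a suitable absolute $C_0\ge1$, the event $\mathcal G=\{\|Q_+\|,\|Q_-\|\le1\}$ fails with probability $O(me^{-n})$.

**Lemma A (the sign changes the capacity).** If $\beta$ is small enough, there are $u\in(0,1]$ and numbers $\ell_\pm$ with $|\ell_+-\ell_-|\ge p^{1-\alpha/2}$ such that, with probability $1-o(1)$, Eq. (8) at $Q_\pm$ is within $\sqrt p\log p$ of $\ell_\pm$.

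A *query of precision $\rho$* to a matrix $Z$ names a row $i$ and a vector $x$ with $|x|\le1$. It returns $\langle Z_i,x\rangle$ plus independent $N(0,1/\rho)$ noise.

**Lemma B (the sign is hidden).** There is $\gamma_0=\gamma_0(\beta)>0$ with the following property. Put $\gamma=\gamma_0/\log n$, and make $N$ adaptive queries of precision $\rho$, where $N\rho\le\gamma^2n^2$. The laws of the record for $W$ plus one spike of sign $+$ and for $W$ plus one spike of sign $-$ are within $n^{-2}$ in total variation.

**Conclusion from the lemmas.** Change the signs of the $n$ spikes one at a time. At each step a strategy could sample the other spikes itself and add their contribution to the answers. By Lemma B, the records for $Z_+$ and $Z_-$ are then within $1/n$ in total variation.

On $\mathcal G$, give quiet input $i$ the output (9) with $a=\kappa Z_i$, where $\kappa^2C_0n=uBT/(4kp)\le T/(2k)$. Then $|a|\le\frac12$, so this is a valid model, and Eq. (8) applies.

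Suppose a strategy reaches tolerance $p^{1-\alpha}$ with $N$ below the left side of Eq. (5). Its executions on the other inputs can be simulated without queries. Simulate each execution on a quiet input by one query along $x(\theta)$, of precision $\rho=32\kappa^2\log(kp/T)$. Multiply the answer by $\kappa$, clip it to $[-1,1]$, and draw a sign with that mean.

On $\mathcal G$, clipping changes the mean by at most $e^{-\rho/(8\kappa^2)}=(T/(kp))^4$. The whole simulation is therefore within $1/p$ of the true experiment. By Lemma A, the strategy's answer identifies the sign with probability at least $0.9-o(1)$. But
$$
N\rho\le\frac{16\,NT\log(kp/T)}{kn}\le\gamma^2n^2
$$
for small $c_\alpha$, because $n\ge p/(2\log p)$. This contradicts the bound $1/n$. ∎

### Proof of Lemma A

**The gap.** The function
$$
\phi(z)=\mathbb E\,1_{\mathcal G}\big[\log\det(I+zQ_+)-\log\det(I+zQ_-)\big]
$$
is analytic and bounded by $2p$ on $|z|\le\frac34$. Its coefficient of $z^m$ has modulus $m^{-1}\big|\mathbb E\,1_{\mathcal G}(\operatorname{tr}Q_+^m-\operatorname{tr}Q_-^m)\big|$.

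The matrix $Z_+^{\mathsf T}Z_+$ is block tridiagonal on the ring. Let $M_a$ be its block $\mathcal J_a\times\mathcal J_{a+1}$. Passing to $Z_-$ negates $M_0$ and its transpose and changes nothing else. A closed walk of $m$ steps crosses that link an odd number of times only if it is one of the $2m$ tours of the ring. Hence
$$
\operatorname{tr}Q_+^m-\operatorname{tr}Q_-^m=4m\,(C_0n)^{-m}\operatorname{tr}(M_0\cdots M_{m-1}).
$$

Let $V_a$ be the $n\times n$ matrix whose columns are the $\mathcal J_a$ parts of the spikes' vectors $v$. Given these matrices, the $M_a$ are independent with means $\eta nV_aV_{a+1}^{\mathsf T}$. The $V_a$ are independent and $\mathbb EV_a^{\mathsf T}V_a=nI$, so
$$
\mathbb E\operatorname{tr}(M_0\cdots M_{m-1})=(\eta n)^mn^{m+1}.
$$
By the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most $e^{-n/2+O(\log^2p)}$. The coefficient therefore has modulus at least $n(1000\,C_0)^{-m}$.

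Cauchy's estimate on $|z|=\frac18$, followed by (T5) for $\phi/(2p)$, gives a point $z_*\in[\frac14,\frac12]$ with $|\phi(z_*)|\ge pe^{-Cm}$. For small $\beta$ this is at least $p^{1-\alpha/2}$.

**Concentration.** A row of $W$ has rank one and a spike has rank at most $m$. By (T2), the sums of $\min(\lambda,1)$ and of $\log(1+z_*\min(\lambda,1))$ over the eigenvalues of $Q_\pm$ have variance at most $mp$. On $\mathcal G$ these sums equal $\operatorname{tr}Q_\pm$ and $\log\det(I+z_*Q_\pm)$, and $\operatorname{tr}Q_+=\operatorname{tr}Q_-$.

Let $\bar t\le p/2$ be the mean of the first sum for $Q_+$. Define $u$ by $1/z_*=1/u+\bar t/(kp)$, so that $0<u\le1$. On $\mathcal G$, replacing $z$ by $z_*$ in the first term of Eq. (8) changes it by at most $|\operatorname{tr}Q_\pm-\bar t|$. The second term is within $\log2$ of $\log(1+kp)$. Chebyshev's inequality now proves the lemma with
$$
\ell_\pm=\mathbb E\,1_{\mathcal G}\log\det(I+z_*Q_\pm)+\log(1+kp).\qquad∎
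$$

### Proof of Lemma B

Put $\zeta=200\sqrt{\gamma_0}$, which will be a constant below 1. We may fix the strategy's random seed. A query can be reproduced by averaging many weaker ones, so we may also take $\rho$ as small as we wish with $N\rho$ unchanged.

Call a row *heavy* if it is queried more than $h=\lfloor\gamma n/\rho\rfloor$ times, and *light* otherwise. At most $\gamma n$ rows are heavy. After the last query we add their exact values to the record, which can only increase the distance.

**Step 1: the likelihood ratio.** Let $\mathbb P_0$ be the law without a spike, and let $\Pi_a$ project onto $\mathcal J_a\cup\mathcal J_{a+1}$. Under $\mathbb P_0$ and given the record, the rows are independent Gaussian vectors. Write $\mu_i$ for the mean of row $i\in\mathcal I_a$ and $\Pi_a-\Gamma_i$ for its covariance, so that $0\preceq\Gamma_i\preceq\Pi_a$.

Shifting the rows by fixed vectors $w_i$ multiplies the density of the record by
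$$
\mathbb E_0\Big[e^{\sum_i(\langle w_i,W_i\rangle-|w_i|^2/2)}\,\Big|\,\text{record}\Big]=e^{\sum_i(\langle w_i,\mu_i\rangle-w_i^{\mathsf T}\Gamma_iw_i/2)}.
$$
Averaging over the spike gives the likelihood ratio
$$
\Lambda=\mathbb E_v\exp\sum_aH_a(P_av),\qquad
H_a(w)=\sum_{i\in\mathcal I_a}\Big[\log\cosh\big(\sqrt\eta\,\langle\mu_i,w\rangle\big)-\frac\eta2\,w^{\mathsf T}\Gamma_iw\Big].
$$
Write $\Lambda_\pm$ and $\mathbb P_\pm$ for the ratios and laws at the two signs.

**Step 2: regular records.** Let $U_a$ be the matrix of the heavy rows in $\mathcal I_a$. Call a record *regular* if, for every $a$:

- (a) $\big\|\sum_{i\in\mathcal I_a}\mu_i\mu_i^{\mathsf T}\big\|\le72n$;
- (b) $|\mu_i|^2\le4\gamma n$ for every light row;
- (c) $\big\|\sum_{\text{light }i\in\mathcal I_a}(\mu_i\mu_i^{\mathsf T}-\Gamma_i)\big\|\le\zeta n$;
- (d) $\|U_aU_{a+1}^{\mathsf T}\|\le\zeta n$.

We show that a record is irregular with $\mathbb P_0$-probability at most $n^{-10}$. Fix $a$. A query $(i,x)$ with $i\in\mathcal I_a$ adds $\xi b$ to $\mu_i$ and $bb^{\mathsf T}$ to $\Gamma_i$. Here $\xi$ is standard normal given the past, and
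$$
b=\frac{(\Pi_a-\Gamma_i)x}{\sqrt{1/\rho+x^{\mathsf T}(\Pi_a-\Gamma_i)x}},\qquad|b|^2\le\rho .
$$
For $s\le h$, let $M^{(s)}$ have the rows $\mu_i$, $i\in\mathcal I_a$, each frozen after the first $s$ queries to that row.

For a fixed unit vector $y$, the process $X=M^{(s)\mathsf T}y$ has conditionally Gaussian increments. Their total conditional covariance $V$ is $\sum_iy_i^2\Gamma_i$, with the $\Gamma_i$ frozen likewise. Thus $V\preceq I$ and $\operatorname{tr}V\le\gamma n$. Averaging the martingale $e^{\langle\lambda,X\rangle-\lambda^{\mathsf T}V\lambda/2}$ over $\lambda\sim N(0,I)$ gives the martingale
$$
\det(I+V)^{-1/2}\,e^{X^{\mathsf T}(I+V)^{-1}X/2}\ \ge\ e^{|X|^2/4-\gamma n/2}.
$$
By the maximal inequality,
$$
\mathbb P_0\big(|X|^2\ge2\gamma n+4r\text{ at some time}\big)\le e^{-r}. \tag{10}
$$
This has three consequences, each failing with probability smaller than any power of $1/n$.

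1. Take coordinate vectors $y$ and $r=\gamma n/2$. Every row of $M^{(h)}$ has squared norm at most $4\gamma n$ at all times. This gives (b).
2. A $\frac12$-net gives $\mathbb P_0(\|M^{(s)}\|^2\ge40n+16r)\le e^{-r}$. In particular $\|M^{(h)}\|^2\le56n$. Since $\|U_a\|^2\le16n$ by (T1), this gives (a). The tail bound also gives $\mathbb E_0e^{(\|M^{(s)}\|^2-40n)/32}\le2$. Jensen's and Markov's inequalities then yield $h^{-1}\sum_{s<h}\|M^{(s)}\|^2\le72n$.
3. The $\frac12$-nets on all sets of $\lfloor\gamma n\rfloor$ rows have at most $(5n)^{\gamma n}\le e^{2\gamma_0n}$ points in total. Taking $r=3\gamma_0n$, every submatrix of $M^{(h)}$ with at most $\gamma n$ rows has squared norm at most $56\gamma_0n$.

For (c), first sum $\mu_i\mu_i^{\mathsf T}-\Gamma_i$ over all rows of $\mathcal I_a$, each frozen after $h$ queries. The sum equals
$$
\sum_t\xi_tA_t+\sum_t(\xi_t^2-1)\,b_tb_t^{\mathsf T},\qquad A_t=b_t\mu_{(t)}^{\mathsf T}+\mu_{(t)}b_t^{\mathsf T}.
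$$
Here $t$ runs over the queries made before freezing, and $\mu_{(t)}$ is the queried row's mean just before query $t$.

The second sum has expected squared Frobenius norm at most $2N\rho^2$, which we make smaller than $n^{-20}$. For the first, use $A_t^2\preceq2|\mu_{(t)}|^2b_tb_t^{\mathsf T}+2|b_t|^2\mu_{(t)}\mu_{(t)}^{\mathsf T}$. Consequences 1 and 2 give
$$
\Big\|\sum_tA_t^2\Big\|\le8\gamma n\cdot n+2\rho\sum_{s<h}\|M^{(s)}\|^2\le152\,\gamma n^2 .
$$
By (T3), the first sum has norm at most $\zeta n/2$, except with probability $4n^{-31}$. By consequence 3, removing the heavy rows changes the total by at most $57\gamma_0n$. This proves (c).

For (d), fix unit vectors $y,y'$ supported on $\mathcal I_a$ and $\mathcal I_{a+1}$. Then $\langle W^{\mathsf T}y,W^{\mathsf T}y'\rangle$ is the inner product of two independent standard Gaussian vectors in $\mathbb R^n$. It exceeds $\zeta n/2$ with probability at most $e^{-\zeta^2n/16}$. The $\frac14$-nets on all pairs of sets of $\lfloor\gamma n\rfloor$ rows give at most $(9n)^{2\gamma n}\le e^{4\gamma_0n}$ pairs. A union bound proves (d).

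**Step 3: regularity in the presence of a spike.** By Jensen's inequality, $\mathbb E_0\Lambda_\pm^2$ is at most its value when the whole matrix is observed. That value is the expected exponential of the inner product of two independent spikes. Let $\Omega_a=\sum_{i\in\mathcal I_a}\omega_i\omega_i'$. Integrating over $v$ and $v'$ gives
$$
\mathbb E_0\Lambda_\pm^2\le\mathbb E\prod_a\big(1-\eta^2(\Omega_a+\Omega_{a-1})^2\big)^{-n/2}
\le\mathbb E\,e^{4n\eta^2\sum_a\Omega_a^2}\le(1-8n^2\eta^2)^{-m/2}\le n .
$$
By the Cauchy–Schwarz inequality, a record is irregular with $\mathbb P_\pm$-probability at most $n^{-4}$. It remains to prove that every regular record satisfies
$$
|\log\Lambda_+-\log\Lambda_-|\le n^{-3}. \tag{11}
$$

**Step 4: the sign as a long-range covariance.** Fix a regular record. Let $t_0=t$ and $t_{m/2}=t'$, with all other $t_a=1$. Each $H_a$ is even, so negating $v$ on $\mathcal J_1,\dots,\mathcal J_{m/2}$ shows that $\Lambda(t,t')=\Lambda(-t,-t')$. Consequently
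$$
\log\Lambda_+-\log\Lambda_-=\frac12\iint_{[-1,1]^2}\partial_t\partial_{t'}\log\Lambda\,dt\,dt'
=\frac12\iint_{[-1,1]^2}\operatorname{Cov}_\pi(\varphi_1,\varphi_2)\,dt\,dt'. \tag{12}
$$
Here $\pi\propto\exp(-|v|^2/2+\sum_aH_a(P_av))$, and
$$
\varphi_1=\partial_tH_0(P_0v),\qquad\varphi_2=\partial_{t'}H_{m/2}(P_{m/2}v).
$$

The Hessian of $H_a(P_av)$ is
$$
K_a(v)=\eta\,P_a\sum_{i\in\mathcal I_a}\Big[\operatorname{sech}^2\big(\sqrt\eta\,\langle\mu_i,P_av\rangle\big)\,\mu_i\mu_i^{\mathsf T}-\Gamma_i\Big]P_a .
$$
By (a), both $\nabla^2H_a$ and $K_a$ have norm at most $1/10$ everywhere. The $K_a$ with even $a$ have disjoint supports, as do those with odd $a$. So $K=\sum_aK_a$ has norm at most $1/5$, and (T4) applies to $\pi$. In particular $\mathbb E_\pi|v|^4\le C(mn)^2$.

Since $\nabla H_a(0)=0$, both $|\nabla\varphi_1|$ and $|\nabla\varphi_2|$ are at most $|v|$. These gradients lie in the ranges of $\Pi_0$ and $\Pi_{m/2}$ respectively.

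**Step 5: adjacent links nearly annihilate each other.** Call $v$ *typical* if $\eta\langle\mu_i,P_av\rangle^2\le2\gamma_0$ for every $a$ and every light $i\in\mathcal I_a$. By (b) and the sub-Gaussian bound in (T4), atypical points have $\pi$-measure at most $2mn\cdot n^{-100}\le n^{-90}$.

For typical $v$, write $\operatorname{sech}^2=1-\tanh^2$ on the light rows. Conditions (a) and (c) then give
$$
K_a(v)=\eta\,P_aU_a^{\mathsf T}D_a(v)U_aP_a+E_a(v),\qquad
\|E_a(v)\|\le\eta n\,(\zeta+144\gamma_0+\gamma)\le\frac{\zeta}{500},
$$
where $D_a(v)$ is diagonal with entries in $[0,1]$. The term $\gamma$ accounts for the $\Gamma_i$ of the heavy rows.

We have $U_aP_aP_{a+1}U_{a+1}^{\mathsf T}=t_aU_aU_{a+1}^{\mathsf T}$. Conditions (a) and (d) therefore show that, for typical $v$ and $v'$,
$$
\|K_a(v)K_{a\pm1}(v')\|\le72\,\eta^2n^2\zeta+\frac2{10}\cdot\frac{\zeta}{500}\le\frac{\zeta}{100}. \tag{13}
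$$
Products of two links that are neither equal nor adjacent vanish.

**Step 6: decay round the ring.** Expand $(\mathcal L+I-K)^{-1}$ in (T4) as a Neumann series in $K$. This gives
$$
\operatorname{Cov}_\pi(\varphi_1,\varphi_2)=\sum_{j\ge0}\mathbb E\big[\nabla\varphi_1(v_0)^{\mathsf T}K(v_1)\cdots K(v_j)\nabla\varphi_2(v_{j+1})\big],
$$
where $(v_l)$ is the stationary Markov chain with kernel $(\mathcal L+I)^{-1}$. Every $v_l$ has law $\pi$.

Expand each $K$ into its links. A word $K_{a_1}\cdots K_{a_j}$ contributes only if $0,a_1,\dots,a_j,m/2$ is a walk on $\mathbb Z_m$ with steps $0$ or $\pm1$. There are at most $3^j$ such words. Each changes letter at least $m/2-2$ times, so it contains at least $m/4-1$ disjoint pairs of the form (13).

The norm of a word is always at most $10^{-j}$. It is at most $10^{-j}\zeta^{m/4-1}$ when $v_1,\dots,v_j$ are all typical, which fails with probability at most $jn^{-90}$. By the Cauchy–Schwarz inequality,
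$$
|\operatorname{Cov}_\pi(\varphi_1,\varphi_2)|\le Cmn\sum_{j\ge0}\Big(\frac3{10}\Big)^j\Big(\zeta^{m/4-1}+\sqrt j\,n^{-45}\Big).
$$
Since $m\ge\beta\log n$, a small enough $\gamma_0(\beta)$ makes $\zeta^{m/4-1}\le n^{-6}$. Equation (12) then gives Eq. (11). With Step 3, the total variation distance is at most $n^{-4}+n^{-3}\le n^{-2}$. ∎
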